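# ONE DEFERRAL FOR MANY FIELDS: WORST-CASE COST AND MINIMAX CALIBRATION OF ORDER-CORRECT SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reference can be wrong in its title, authors, year, venue, or DOI. For a single label, recent work shows that the deferral needed to control both class-conditional error rates is a function of the ROC curve, and that calibration on $n$ labels adds a cost of order $n^{-1/2}$. It proposes one tolerance per field as an extension. We show that neither conclusion survives a second field when the fields share one deferral decision. If $J$ fields with balanced labels and a common tolerance $\alpha$ each need deferral $u$ alone, together they need at most $\min\{Ju,\,u/(u+2\alpha)\}$. This is attained whenever $Ju\le1$ and $u+2\alpha\le1$. Suppose next that each field has a score that orders references as its posterior does. For balanced labels and $\alpha,\delta\le0.1$, the minimax excess deferral of a procedure that controls all errors with probability $1-\delta$ is, up to universal constants,

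$$\min\Big\{1,\ \Big(\frac{\log\min\{J,1/\alpha\}}{n\alpha}\Big)^{1/3}+\Big(\frac{\log(J/\delta)}{n\alpha}\Big)^{1/2}\Big\}.$$

The first term vanishes for one field and dominates at large $n$ for two or more. The upper bound is attained by a procedure that remains valid for arbitrary scores.

## 1 INTRODUCTION

References written by language models are often partly right: the paper exists, but its year or venue is wrong. A useful auditor should name the faulty field, bound its error rates on every field, and send few references to a human.

Anonymous (2026), henceforth RCD, study this task with one label per reference. Their auditor accepts, flags, or defers by comparing a score with two calibrated thresholds. They show that the smallest feasible deferral rate depends on the score only through its ROC curve. If that curve is optimal, the only remaining loss comes from an unused error budget of order $n^{-1/2}$. Their discussion proposes a separate tolerance for each bibliographic field.

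If fields could be deferred separately at additive cost, this extension would split into copies of their problem. In RCD, however, a deferral is a full check of the reference. We keep that meaning, so the fields share one deferral decision. Two questions follow.

Q1. How much deferral can $J$ fields need, given the ROC curve of each?

Q2. If every field already has a score with the optimal ROC curve, how many labels does calibration need?

We answer both with upper bounds and examples that attain them. Our results are the following.

- **The cost of sharing** (Section 3). The ROC curves no longer determine the deferral rate. We bound it by a quantity that does not grow with $J$, and attain the bound under explicit conditions on the parameters. For example, five balanced fields that each need 5% deferral at tolerance 0.1 can need 20% together, and never more. For many independent fields with a common posterior law, deferring by a coin flip is asymptotically optimal.
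- **Validity for any scores** (Section 4). We give a procedure that sums one cost per field and controls all $2J$ error rates in finite samples. Summing matters: at small tolerances, two thresholds per field can lose a factor arbitrarily close to $J$.
- **The minimax cost of calibration** (Section 5). For balanced fields, scores ordered like the posteriors, and $\alpha,\delta\le0.1$, we determine the excess deferral up to universal constants in $n$, $J$, $\alpha$, and $\delta$. With the other parameters fixed, a worst-case excess of $\varepsilon$ takes order $\varepsilon^{-2}$ labels for one field and order $\varepsilon^{-3}$ for two. Unlabeled data do not change this.

## 2 PROBLEM SETUP

Let $(X,Y)\sim P$, where $X$ collects the detector outputs, $Y\in\{0,1\}^J$, and $Y_j=1$ means that field $j$ is wrong. Write $\eta_j(X)=P(Y_j=1\mid X)$. A rule $h$ maps $X$, possibly at random, to an action $A\in\{\mathrm{DEF}\}\cup\{0,1\}^J$. It keeps a reference with probability $q(X)=P(A\ne\mathrm{DEF}\mid X)$, and its deferral rate is $U(h)=1-\mathbb E q$.

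The constraints are indexed by $i=(j,y)\in I=[J]\times\{0,1\}$. Let $\pi_i=P(Y_j=y)>0$ and $\mu_i(X)=P(Y_j=y\mid X)$. Let $D_i(a)=1$ if $a\ne\mathrm{DEF}$ and $a_j=1-y$, and $D_i(a)=0$ otherwise. Given $\alpha_{\rm FP},\alpha_{\rm FN}\in(0,1)$, put $\alpha_{j0}=\alpha_{\rm FP}$ and $\alpha_{j1}=\alpha_{\rm FN}$. A rule is *feasible* if

$$\mathbb E[D_i(A)\mu_i(X)]\le b_i:=\alpha_i\pi_i\qquad\text{for all } i\in I. \tag{1}$$

Thus every field has false-positive rate at most $\alpha_{\rm FP}$ and false-negative rate at most $\alpha_{\rm FN}$. As in RCD, these rates condition on the label only. Let $U^\star$ be the smallest deferral rate of a feasible rule, and let $u_j$ be the same quantity when only field $j$ is constrained. In the *symmetric setting*, $\alpha_{\rm FP}=\alpha_{\rm FN}=\alpha$ and every field is balanced, that is, $\pi_i=1/2$.

A procedure receives fixed scores $s_1(X),\dots,s_J(X)$ and $n$ i.i.d. labeled references, and returns a rule $\hat h$. The scores are *order-correct* if each $\eta_j$ is a nondecreasing function of $s_j$. Such a score has the ROC curve of the posterior, so its aggregation regret in the sense of RCD is zero. Throughout, $C$ and $c_0$ are positive universal constants.

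## 3 INFORMATION: WHAT DO THE ROC CURVES STILL DETERMINE?

Let $r_j$ be the smallest $r\ge0$ for which a test of field $j$ that never defers has error rates at most $\alpha_{\rm FP}/(1-r)$ and $\alpha_{\rm FN}/(1-r)$. The identity of RCD expresses $u_j$ through the horizontal and vertical gaps between the ROC curve and the target corner. The number $r_j$ measures the gap along the ray from the perfect test through that corner. Put

$$\kappa_j=\big(\sqrt{b_{j0}}+\sqrt{b_{j1}}\big)^2,$$

which equals $2\alpha$ in the symmetric setting. Theorem 1 relates these quantities to $U^\star$, and is proved in Section A.1.

**Theorem 1 (Cost of a shared deferral).**

*(a) For every law, $\max_j u_j\le U^\star\le\min\{\sum_j u_j,\ \max_j r_j\}$, and $r_j\le u_j/(u_j+\kappa_j)$.*

*(b) If $\eta_1(X),\dots,\eta_J(X)$ are pairwise independent and identically distributed, so that $r_j=r$ and $\kappa_j=\kappa$, then $r-\sqrt{r/(\kappa J)}\le U^\star\le r$.*

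*(c) Fix a common prevalence $\pi$, the corresponding $\kappa$, and $u\in(0,1-\kappa]$. Suppose that $Ju\le1$ or $J\kappa\ge1$. Suppose also that the setting is symmetric or that $\lceil J(u+\kappa)\rceil/J\le\min\{\pi,1-\pi\}$. Then there are two laws with the same ROC curves and all $u_j=u$, such that $U^\star=u$ under the first and*

$$U^\star=\min\Big\{Ju,\ \frac{u}{u+\kappa}\Big\} \tag{2}$$

*under the second.*

The bound $\max_j r_j$ comes from a rule that ignores $X$ when it decides whether to defer. Part (b) says that this rule becomes optimal as independent fields are added. By contrast, running the single-field oracles independently on such fields, and deferring when any of them does, can defer a fraction $1-(1-u)^J\to1$.

One could instead tune all thresholds jointly. A *band rule* applies a randomized two-threshold rule to each $\eta_j$, and defers the reference if some field falls in its middle band. By the proof of part (a), the best band rule defers at most $JU^\star$. Section A.2 shows that this factor cannot be lowered.

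**Proposition 2 (Two thresholds per field do not suffice).** *Let $J\ge2$, $\alpha\le1/(2J+1)$, and $\zeta\in(0,1/2]$. There is a law in the symmetric setting with $U^\star>0$ under which every feasible band rule defers at least $(1-\zeta)JU^\star$.*

## 4 VALIDITY: CERTIFYING ALL FIELDS FOR ANY SCORES

Algorithm 1 puts a price on each of the $2J$ errors. For each field it picks the verdict with the smaller estimated cost, and it defers when these costs sum to more than one. It uses the inflation function

$$\Gamma_b(z)=\begin{cases}z+\gamma\big(b+z+z^2/(Jb)\big),& z<Jb/\gamma,\\ \infty,&\text{otherwise,}\end{cases} \tag{3}$$

with $0\cdot\infty=0$. The quadratic term allows large error probabilities to be estimated coarsely.

---

**Algorithm 1** Calibration of a shared deferral

**Require:** $J\ge2$ scores, three disjoint folds of $m=\lfloor n/3\rfloor$ labeled references, the tolerances, $\delta\in(0,1)$, and $b\in(0,1/2]$.

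1. Set $\ell=\log(24J/\delta)$, $\Lambda=\log\min\{J,1/b\}$, $\gamma=(\Lambda/(mb))^{1/3}+(\ell/(mb))^{1/2}$, and $\tau=\gamma b/2$.
2. From the label frequencies $\hat\pi_i$ of fold 1, set $\hat b_i=\alpha_i(\hat\pi_i-\gamma b)/(1+\gamma)$. If $m=0$, $\gamma>1/8$, or some $\hat b_i<b/2$, **return** the rule that always defers.
3. On fold 2, fit the isotonic regression $\hat\eta_j$ of $Y_j$ on $s_j$, extended as a nondecreasing step function with values in $[0,1]$. Break ties in $s_j$ by independent uniform noise, here and at deployment. Set $\hat\mu_{j1}=\hat\eta_j$, $\hat\mu_{j0}=1-\hat\eta_j$, and $c_i=\Gamma_{\hat b_i}(\hat\mu_i)$.
4. For the references $(X_t,Y_t)$ of fold 3, $t=1,\dots,m$:
   - let $p_t$ be the probability vector on $I\cup\{0\}$ with $p_{t,i}\propto\exp(\tau\sum_{t'<t}g_{t',i})$;
   - let $h_t(x)$ minimize $\mathbf 1\{a=\mathrm{DEF}\}+\sum_{i\in I}p_{t,i}D_i(a)c_i(x)/\hat b_i$ over actions $a$;
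   - record $g_{t,0}=1$ and $g_{t,i}=D_i(h_t(X_t))\,\mathbf 1\{Y_{t,j}=y\}/\hat b_i$ for $i=(j,y)$.
5. With $\bar g_i=m^{-1}\sum_t g_{t,i}$, set $\hat G=(\max_{i\in I\cup\{0\}}\bar g_i+2\gamma)/(1-\gamma)$.
6. **Return** the rule that, on each reference, applies a uniformly random $h_t$ with probability $1/\hat G$ and defers otherwise.

---

The minimization in step 4 separates over fields, so the running time is $O(Jn\log n)$. Section A.3 proves the guarantee.

**Theorem 3 (Finite-sample validity).** *For every law, all scores fixed independently of the data, and every input $b$, Algorithm 1 returns a feasible rule with probability at least $1-\delta$. This remains true if $\Lambda$ is set to $0$ and the $c_i$ are any nonnegative functions chosen independently of fold 3.*

## 5 EFFICIENCY: WHAT DOES A SECOND FIELD COST?

We first bound the deferral rate of Algorithm 1. The proof is in Sections A.4 and A.5.

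**Theorem 4 (Deferral bound).** *Let $J\ge2$ and $b\le\min_i b_i$.*

*(a) If the scores are order-correct, then with probability at least $1-\delta$ the rule $\hat h$ is feasible and*

$$U(\hat h)\le U^\star+C\Big(\frac{\log\min\{J,1/b\}}{nb}\Big)^{1/3}+C\Big(\frac{\log(J/\delta)}{nb}\Big)^{1/2}. \tag{4}$$

*(b) If $s_j=\eta_j$ for all $j$, and the algorithm is run with $\Lambda=0$, $c_{j1}=s_j$, and $c_{j0}=1-s_j$, the same holds without the cube-root term.*

Neither term is an artifact of the algorithm. Let $\mathcal P_J$ be the set of laws with balanced fields and order-correct scores, with $X=(s_1,\dots,s_J)$. Section A.6 proves the following.

**Theorem 5 (Lower bounds).** *Let $\alpha_{\rm FP}=\alpha_{\rm FN}=\alpha\le0.1$ and $\delta\le0.1$. Consider any procedure that returns a feasible rule with probability at least $1-\delta$ under every law in $\mathcal P_J$. It may randomize and may be given the law of $X$.*

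*(a) If $J\ge2$, then under some law in $\mathcal P_J$, with probability at least $1/4$,*

$$U(\hat h)-U^\star\ge c_0\min\Big\{1,\Big(\frac{\log\min\{J,1/\alpha\}}{n\alpha}\Big)^{1/3}\Big\}.$$

*(b) If $J\ge1$, then under some law in $\mathcal P_J$ with $s_j=\eta_j$, with probability at least $1/4$,*

$$U(\hat h)-U^\star\ge c_0\min\Big\{1,\Big(\frac{\log(J/\delta)}{n\alpha}\Big)^{1/2}\Big\}.$$

Let $\varepsilon^\star$ be the infimum of the $\varepsilon$ for which some procedure, under every law in $\mathcal P_J$, is feasible with probability at least $1-\delta$ and has $U(\hat h)\le U^\star+\varepsilon$ with probability at least $4/5$.

**Corollary 6 (Minimax rate).** *For all $n,J\ge1$, $\alpha_{\rm FP}=\alpha_{\rm FN}=\alpha\le0.1$, and $\delta\le0.1$, up to universal constant factors,*

$$\varepsilon^\star\asymp\min\Big\{1,\ \Big(\frac{\log\min\{J,1/\alpha\}}{n\alpha}\Big)^{1/3}+\Big(\frac{\log(J/\delta)}{n\alpha}\Big)^{1/2}\Big\}.$$

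For $J=1$ the algorithm of RCD attains this rate (Section A.7), and knowing the order of the posterior is enough. For $J\ge2$, Theorems 4(b) and 5(a) separate knowing its order from knowing its values by a power of $n$.

The reason is that one field only requires locating two points on its ROC curve. With two fields, the auditor must choose between a reference with a doubtful title and one with a doubtful year. That choice depends on posterior values, which correspond to the slopes of the curves. With $J$ fields, a kept reference may carry an error probability of order $J\alpha$ in a single field. The posterior then matters on $\log\min\{J,1/\alpha\}$ scales, which gives the numerator of the first term.

## 6 RELATED WORK

**Deferral with class-conditional constraints.** Lei (2014) and Sadinle et al. (2019) characterize the oracle for one label. Li et al. (2022) and RCD certify both error rates with order statistics. Kalan et al. (2026) prove a minimax rate of $\sqrt{d/n}$, up to logarithms, for one label and a class of VC dimension $d$. They also restore exact feasibility by random abstention, as our last step does. Their lower bound concerns learning which inputs belong to which class. In Theorem 5(a), the correct ordering and the likelier verdict of every field are given.

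**Several labels or constraints.** Pillai et al. (2013) and Nguyen & Hüllermeier (2020) study abstention on individual labels. Gurram (2026) controls selective risk for extracted document fields, and Yildirim & Skarga-Bandurova (2026) use class-conditional conformal sets for triage on several criteria. Learn-then-Test (Angelopoulos et al., 2025) certifies several risks at once. The priced rule in step 4 is that of Chow (1970) with Lagrangian costs, a form that Charusaie & Samadi (2024) develop for constrained deferral. We are not aware of an earlier counterpart of (2) or Corollary 6.

**Tools.** Isotonic calibration of scores goes back to Zadrozny & Elkan (2002). A cube root of a logarithmic range appears in monotone density estimation (Birgé, 1987), and the block argument in Lemma 7 follows Meyer & Woodroofe (2000) and Zhang (2002). That decisions can be as hard as posterior estimation is familiar from Yang (1999). Step 4 combines exponential weights for stochastic packing (Devanur et al., 2011; Agrawal & Devanur, 2015) with progressive validation (Blum et al., 1999). The constant sums in our examples are instances of joint mixability (Wang & Wang, 2016). The lower bounds use Assouad's method and standard divergence inequalities (Tsybakov, 2009).

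## 7 DISCUSSION AND LIMITATIONS

Of the conclusions of RCD, validity for arbitrary scores extends to several fields. The ROC identity becomes a pair of bounds, and the square-root cost of calibration becomes a cube-root cost when scores are known only to be order-correct. A field-level aggregator should therefore be judged by its probabilities as well as its ranking.

The results have limits. The lower bounds on labels are proved in the symmetric setting and use strongly dependent fields, so faster rates may hold under weak dependence. The constants are not optimized, and we report no experiments. Random deferral helps because (1) counts errors over a whole class. It would not help if errors were counted among kept references only. Finally, Theorem 4 takes order-correct scores as given and does not bound the cost of learning them.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

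## A PROOFS

To *thin* a rule by $\rho$ is to retain its action with probability $\rho$ and defer otherwise. For constant $\rho$, this multiplies the left side of (1) by $\rho$ and adds at most $1-\rho$ to the deferral rate.

### A.1 Proof of Theorem 1

For $\lambda\in[0,1]$ let

$$K_{j,\lambda}=\min\Big\{\frac{\lambda(1-\eta_j)}{b_{j0}},\ \frac{(1-\lambda)\eta_j}{b_{j1}}\Big\}.$$

For $0<\lambda<1$ we have $K_{j,\lambda}\,(b_{j0}/\lambda+b_{j1}/(1-\lambda))\le1$, and the bracket is at least $\kappa_j$ by Cauchy–Schwarz. Hence $0\le K_{j,\lambda}\le1/\kappa_j$. Adding the two constraints of field $j$ with weights $\lambda/b_{j0}$ and $(1-\lambda)/b_{j1}$ shows that every rule satisfying them has

$$\mathbb E[qK_{j,\lambda}]\le1. \tag{5}$$

The error pairs of tests that never defer form a compact convex set, so the minimax theorem gives

$$1/(1-r_j)=\max\{1,\ \max_\lambda\mathbb EK_{j,\lambda}\}. \tag{6}$$

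*Part (a).* Dropping constraints gives $u_j\le U^\star$. Running the $J$ single-field oracles and deferring when any of them defers is feasible and costs at most $\sum_ju_j$. Applying the tests that define the $r_j$ and thinning by $1-\max_jr_j$ is also feasible. Finally, (5) for the oracle of field $j$ gives $\mathbb EK_{j,\lambda}\le1+u_j/\kappa_j$ for all $\lambda$. By (6), $r_j\le u_j/(u_j+\kappa_j)$.

*Part (b).* Assume $r>0$, take the maximizing $\lambda$, and let $\bar K=J^{-1}\sum_jK_{j,\lambda}$. Its mean is $M=1/(1-r)\ge1$ and its variance is at most $M/(\kappa J)$. A feasible rule with deferral rate $U$ has $\operatorname{Var}q\le U$, so

$$1\ge\mathbb E[q\bar K]\ge M(1-U)-\sqrt{UM/(\kappa J)}.$$

Dividing by $M$ gives $U\ge r-\sqrt{U/(\kappa J)}$. Now use $U^\star\le r$.

*Part (c), construction.* Drop the field index from the budgets. Put $v=u+\kappa$ and $\eta^\circ=\sqrt{b_1/\kappa}$, so that $1-\eta^\circ=\sqrt{b_0/\kappa}$. Draw an ambiguity vector $a\in[0,1]^J$ as follows.

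- If $Jv\le1$, it equals each unit vector with probability $v$, and is zero otherwise.
- If $Jv>1$, it is a uniformly permuted vector with $\lfloor Jv\rfloor$ ones, at most one fractional entry, zeros elsewhere, and sum $Jv$.

In both cases $\mathbb Ea_j=v$ and $P(a_j=1)\ge u$. In the second case, the latter holds because either $Ju\le1$ or $J\kappa\ge1$ implies $\lfloor Jv\rfloor\ge Ju$.

Given $a$, draw independent bits $S_j$, with $P(S_j=1\mid a)=1-\eta^\circ$ when $a_j>0$. Let $X=(a,S)$, and let

$$\eta_j=a_j\eta^\circ\ \text{ if } S_j=0,\qquad 1-\eta_j=a_j(1-\eta^\circ)\ \text{ if } S_j=1.$$

When $a_j=0$ we have $Y_j=S_j$, and we choose the bias of $S_j$ to make the prevalence $\pi$. A fair bit does this in the symmetric setting. Otherwise it is possible because $P(a_j>0)\le\lceil Jv\rceil/J\le\min\{\pi,1-\pi\}$.

*Part (c), deferral rates.* At $\lambda=1-\eta^\circ$ we have $K_{j,\lambda}=a_j/\kappa$, so (5) becomes

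$$\mathbb E[(1-q)a_j]\ge u. \tag{7}$$

Thus $u_j\ge u$. Conversely, defer a mass $u$ of $\{a_j=1\}$ independently of $S_j$, and output $S_j$ elsewhere. The two error masses are $\kappa(1-\eta^\circ)^2=b_0$ and $\kappa(\eta^\circ)^2=b_1$, so $u_j=u$.

Summing (7) over $j$ and using $\sum_ja_j\le\max\{1,Jv\}$ gives $U^\star\ge\min\{Ju,u/v\}$. Part (a) gives equality. Replacing every $Y_j$ by $Y_1$ preserves the ROC curves and yields a law with $U^\star=u$. □

### A.2 Proof of Proposition 2

Use the construction above with fair bits $S_j$, $\eta^\circ=1/2$, and a different law of $a$. Put $u=\alpha/J$. On disjoint regions $O_1,\dots,O_J$ of mass $2\alpha$ each, let $a$ be the corresponding unit vector. On a further region $O$ of mass $u/(1-\zeta)\le\alpha$, let every $a_j$ equal $1-\zeta$. Elsewhere let $a=0$. Since $\mathbb Ea_j=2\alpha+u$, (7) holds and $U^\star\ge u>0$. Deferring $O$ and otherwise outputting $S$ is feasible, so $U^\star\le u/(1-\zeta)$.

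Take a feasible band rule. Suppose that the band of field $j$ defers with positive probability at a posterior below $1/2$. Then this field is never accepted on $O_j$, where $\eta_j=1/2$. The false-positive budget $\alpha/2$ allows a mass of at most $\alpha$ to be kept there, so $U\ge\alpha=Ju$. A posterior above $1/2$ is handled symmetrically.

In the remaining case, no reference in $O$ is deferred. Then (7) forces a deferred mass of at least $u$ in each $O_j$, and again $U\ge Ju\ge(1-\zeta)JU^\star$. □

### A.3 Proof of Theorem 3

Always deferring is feasible, so assume $\gamma\le1/8$. We use $\ell\le\gamma^2mb$ and the inequalities

$$e^x\le1+(1+\gamma)x,\qquad e^{-x}\le1-(1-\gamma)x\qquad(0\le x\le\gamma). \tag{8}$$

By (8) and Markov's inequality, each side of

$$(1-\gamma)\pi_i-\gamma b\le\hat\pi_i\le(1+\gamma)\pi_i+\gamma b \tag{9}$$

fails with probability at most $e^{-\ell}$. The right side gives $\hat b_i\le b_i$.

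Condition on the first two folds and suppose that step 2 does not return. Then $\tau g_{t,i}\in[0,\gamma]$. Let $G_{t,i}$ be the conditional mean of $g_{t,i}$ given the past, and let $\bar G_i$ be its average over $t$. By (8), $\exp\{\tau\sum_t((1-\gamma)G_{t,i}-g_{t,i})\}$ has mean at most one. Hence, except with probability $e^{-\ell}$,

$$(1-\gamma)\bar G_i\le\bar g_i+\ell/(\tau m)\le\bar g_i+2\gamma.$$

On this event the left side of (1) for $\hat h$ equals $\hat b_i\bar G_i/\hat G\le\hat b_i$. The total failure probability is at most $4Je^{-\ell}\le\delta$. □

### A.4 Relative accuracy of isotonic regression

**Lemma 7.** *Let $(V_t,Z_t)_{t\le m}$ be i.i.d., with $V$ uniform on $[0,1]$ and $Z\mid V\sim\mathrm{Bernoulli}(\mu(V))$ for a nondecreasing $\mu$. Let $\hat\mu:[0,1]\to[0,1]$ be a nondecreasing extension of the isotonic least-squares fit. For $b,\gamma\in(0,1]$ and $\ell>0$, with probability at least $1-8e^{-\ell}$,*

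$$\int(\mu-\Gamma_b(\hat\mu))_++\int(\hat\mu-\Gamma_b(\mu))_+\le\frac{C}{\gamma m}\Big(\frac{\log(2\min\{J,1/b\})}{\gamma}+\ell\Big).$$

*Proof.* We repeatedly use one fact. Suppose that $W_1,\dots,W_Q\ge0$ are independent with $P(W_k>x)\le e^{-\lambda x}$. Then $\mathbb Ee^{\lambda W_k/2}\le2$, so

$$\textstyle\sum_kW_k\le2(Q+\ell)/\lambda\quad\text{except with probability } e^{-\ell}. \tag{10}$$

*Step 1: a grid.* Put $w(z)=b+z+z^2/(Jb)$ and $\theta=\gamma/8$. Let $\nu_0=0$ and $\nu_{k+1}=\nu_k+\theta w(\nu_k)$, so $\nu_{k+1}\ge(1+\theta)\nu_k$. Let $R$ be the first index with $\nu_R\ge Jb/\gamma$. For $z<Jb/\gamma$ we have $\theta w(z)\le(b+z)/4$, and expanding the square shows that $w((5z+b)/4)\le2w(z)$. Therefore, for $k<R$,

$$w(\nu_{k+1})\le2w(\nu_k),\qquad\nu_{k+2}\le\nu_k+3\theta w(\nu_k)\le\Gamma_b(\nu_k).$$

Partition $[0,1]$ into intervals called *blocks*. Block $k\le R$ is $\{\nu_k\le\mu<\nu_{k+1}\}$, and block $R+1$ is $\{\mu\ge\nu_{R+1}\}$. For $k<R$ we have $\int_{\nu_k}^{\nu_{k+1}}dz/w\ge\theta/2$, whereas $\int_0^1dz/w\le1+\log(1+\min\{J,1/b\})$. The number of nonempty blocks is therefore

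$$Q\le C\log(2\min\{J,1/b\})/\gamma.$$

On block $k$, put $f=\nu_{\max\{k-1,0\}}$. Put $F=\nu_{k+2}$ if $k<R$, and $F=\infty$ otherwise. These step functions are nondecreasing and satisfy

$$(1+\theta)f\le\mu\le\Gamma_b(f),\qquad(1+\theta)\mu\le F\le\Gamma_b(\mu).$$

With $B=\{\hat\mu<f\}$, it thus suffices to bound $\int_B(\mu-\hat\mu)$ and $\int(\hat\mu-F)_+$.

*Step 2: sums over the sample.* Condition on the $V_t$, and write $\sum_S$ for a sum over the sample points in $S$. Consider a maximal run of sample points on which the fit is constant. Every initial segment of the run has label average at least the fitted value, and every final segment has label average at most that value. Otherwise, moving the fit on that segment would reduce the squared error.

The set $B$ meets each run in a final segment, so $\sum_B(Z-\hat\mu)\le0$. With $g=(\mu+f)/2$, it follows that

$$\textstyle\sum_B(\mu-\hat\mu)\le2\sum_B(g-\hat\mu)\le2\sum_B(g-Z).$$

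The set $B$ meets each block in an initial segment. Hence $\sum_B(g-Z)\le\sum_kW_k$, where $W_k\ge0$ is the largest initial sum of $g-Z$ in block $k$. These maxima are independent.

For $\lambda=\theta/3$ we have $g\le\mu/(1+\lambda)$. Since $1-e^{-\lambda}\ge\lambda/(1+\lambda)$, this gives $\mathbb E[e^{\lambda(g-Z)}\mid V]\le1$. The maximal inequality for nonnegative supermartingales yields $P(W_k>x)\le e^{-\lambda x}$. By (10),

$$\textstyle\sum_B(\mu-\hat\mu)\le12(Q+\ell)/\theta$$

except with probability $e^{-\ell}$.

Likewise, $B'=\{\hat\mu>F\}$ meets each run in an initial segment and each block in a final segment. So $\sum(\hat\mu-F)_+\le\sum_{B'}(Z-F)$. Since $\mathbb E[e^{\theta(Z-F)}\mid V]\le1$, the same argument bounds this by $2(Q+\ell)/\theta$, except with probability $e^{-\ell}$.

*Step 3: from sums to integrals.* Fix a measurable $\varphi:[0,1]\to[0,1]$. We claim that, except with probability $2e^{-\ell}$, every set $S$ meeting each block in an initial segment satisfies

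$$\textstyle m\int_S\varphi\le2\sum_S\varphi+4(Q+\ell). \tag{11}$$

First let the points form a Poisson process of rate $m$. As an initial segment $S$ of one block grows, $\exp\{\frac m2\int_S\varphi-\sum_S\varphi\}$ is a supermartingale, because $1-e^{-\varphi}\ge\varphi/2$. The blocks are independent, so (10) with $\lambda=1/2$ proves (11) except with probability $e^{-\ell}$. Deleting points preserves a failure of (11), and $P(\mathrm{Poisson}(m)\le m)\ge1/2$. This proves the claim for $m$ points. The same holds for final segments.

Apply (11) with $\varphi=\mu-f$ and $S=B$. Apply it also with $\varphi=1$ and $S=\{f-\hat\mu>x\}$, and integrate over $x\in(0,1)$. Adding the two results gives

$$\textstyle m\int_B(\mu-\hat\mu)\le2\sum_B(\mu-\hat\mu)+8(Q+\ell).$$

The version for final segments similarly gives $m\int(\hat\mu-F)_+\le2\sum(\hat\mu-F)_++4(Q+\ell)$. Step 2 completes the bound, and the failure probabilities add up to $8e^{-\ell}$. □

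### A.5 Proof of Theorem 4

If $m=0$ or $\gamma>1/8$, the bound is trivial. Otherwise it suffices to prove $U(\hat h)\le U^\star+C\gamma$. Regard the tie-breaking noise as part of $X$, which does not change $U^\star$.

*Step 1: the first two folds.* On the event (9), $\hat b_i\ge(1-4\gamma)b_i\ge b/2$, so step 2 does not return. The population rank of the tie-broken score $s_j$ is uniform, and $\mu_i$ is monotone in it. Apply Lemma 7 conditionally on fold 1, reversing the order when $y=0$. Since $\Lambda\le\gamma^3mb$ and $\ell\le\gamma^2mb$, we obtain for all $i$

$$\mathbb E(\mu_i-c_i)_+\le C\gamma\hat b_i,\qquad\mathbb E(\hat\mu_i-\Gamma_{\hat b_i}(\mu_i))_+\le C\gamma\hat b_i. \tag{12}$$

*Step 2: inflation is cheap.* For nonnegative functions $d=(d_i)_{i\in I}$, let $G_i(h;d)=\mathbb E[D_i(A)d_i(X)]/\hat b_i$. Let $U^\star(d)$ be the infimum of $U(h)$ subject to $G_i(h;d)\le1$ for all $i$. By thinning, every $h$ satisfies

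$$U^\star(d)\le U(h)+(\max_iG_i(h;d)-1)_+. \tag{13}$$

Write $\Gamma(d)=(\Gamma_{\hat b_i}(d_i))_i$. For finite $d$ we claim that

$$U^\star(\Gamma(d))\le U^\star(d)+4\gamma. \tag{14}$$

Take $h$ with all $G_i(h;d)\le1$. Its load $T=\sum_iD_i(A)d_i(X)/(J\hat b_i)$ has mean at most 2. Thin $h$ by the random factor $\rho=(1-\gamma-\gamma T)_+$, which adds at most $3\gamma$ to the deferral rate. If $\rho>0$ and $D_i(A)=1$, then $d_i/(J\hat b_i)\le T<1/\gamma$, and so

$$\rho\,\Gamma_{\hat b_i}(d_i)\le\rho(1+\gamma+\gamma T)d_i+\gamma\hat b_i\le d_i+\gamma\hat b_i.$$

The thinned rule thus has $G_i(\,\cdot\,;\Gamma(d))\le1+\gamma$, and (13) gives (14).

Now use (14), then (13) with the second bound of (12), then (14) again:

$$U^\star(c)\le U^\star(\hat\mu)+4\gamma\le U^\star(\Gamma(\mu))+C\gamma\le U^\star(\mu)+C\gamma\le U^\star+C\gamma. \tag{15}$$

The last inequality thins the oracle by $1-4\gamma$.

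*Step 3: the third fold.* The rule $h_t$ minimizes its priced cost at every $x$. Comparing it with any rule that is feasible for $c$ gives

$$U(h_t)+p_{t,0}+\textstyle\sum_{i\in I}p_{t,i}G_i(h_t;c)\le U^\star(c)+1.$$

By the first bound of (12), $G_{t,i}=G_i(h_t;\mu)\le G_i(h_t;c)+C\gamma$. Let $\bar U$ and $H$ be the averages over $t$ of $U(h_t)$ and $\langle p_t,G_t\rangle$, where $G_{t,0}=1$. Then

$$\bar U+H\le U^\star(c)+1+C\gamma, \tag{16}$$

and in particular $H\le C$.

Let $\Phi_t=\sum_{i\in I\cup\{0\}}\exp(\tau\sum_{t'\le t}g_{t',i})$. By (8), its conditional mean given the past is at most $\Phi_{t-1}\exp\{\tau(1+\gamma)\langle p_t,G_t\rangle\}$. Hence, except with probability $e^{-\ell}$,

$$\max_i\bar g_i\le\frac{\log\Phi_m}{\tau m}\le(1+\gamma)H+\frac{\log(2J+1)+\ell}{\tau m}\le(1+\gamma)H+4\gamma.$$

So $\hat G\le H+C\gamma$. With (15) and (16),

$$U(\hat h)\le\bar U+\hat G-1\le U^\star+C\gamma.$$

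All the events used here and in Section A.3 fail with total probability at most $(6J+16J+1)e^{-\ell}\le\delta$. This proves (a).

In (b) we have $c=\mu$. Only the last inequality of (15) and Step 3 are needed, and they use only $\ell\le\gamma^2mb$. □

### A.6 Proof of Theorem 5

Both constructions have the following form. Let $X=(z,B)$, where $B$ is a fair bit independent of the type $z$ and of an error pattern $E\in\{0,1\}^J$. Let $Y_j=B\oplus E_j$, with $a_j(z)=P(E_j=1\mid z)<1/2$. The fields are balanced, and $\eta_j$ equals $a_j$ if $B=0$ and $1-a_j$ if $B=1$. Either verdict on field $j$ errs with probability at least $a_j$, so every feasible rule satisfies

$$\mathbb E[q\,a_j]\le\alpha. \tag{17}$$

Conversely, a rule that outputs $B$ for every field, with $q$ depending only on $z$, splits its errors equally between the classes. It is feasible if (17) holds for all $j$. In this section $\gamma$ denotes the size of a perturbation.

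*Part (a), Step 1: the laws.* Put

$$L=\lfloor\log_2\min\{J,1/(5\alpha)\}\rfloor\ge1,\qquad K=2^L,\qquad R=\lceil2(n\alpha/L)^{1/3}\rceil,$$

$$\gamma=\frac1{32R},\qquad t_l=\frac{2^{l+1}\alpha}{1-\gamma}.$$

A type is a triple $z=(l,S,k)$. Here $l\in\{0,\dots,L-1\}$, $S$ is one of the $2^l$ consecutive equal parts of $[K]$, and $k\in\{\pm1,\dots,\pm2R\}$. The type has probability $1/(4RL2^l)$.

The unknown parameters are signs $\omega_{l,S,v}$ for $v\in[R]$. Set $\sigma(z)=\omega_{l,S,v}$ if $|k|=2v-1$, and $\sigma(z)=-\omega_{l,S,v}$ if $|k|=2v$. Given $z$, the pattern $E$ is

- the indicator of the left half of $S$, with probability $t_l(1+3\gamma k+\gamma\sigma)$;
- the indicator of the right half of $S$, with probability $t_l(1-3\gamma k+\gamma\sigma)$;
- zero otherwise.

Both brackets lie in $[25/32,39/32]$. The first two probabilities sum to at most $2K\alpha(1+\gamma)/(1-\gamma)<1/2$.

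Let $s_j$ be the expression for $\eta_j$ with $\sigma$ replaced by $0$. The score vector determines $(z,B)$, and its law does not depend on $\omega$. To check order-correctness, fix $j$. If $j\notin S$, then $s_j=\eta_j\in\{0,1\}$. The other types are indexed by $(l,k)$. At one scale $l$, their scores are at least $3\gamma t_l$ apart, and each differs from the posterior by $\gamma t_l$. Different scales do not overlap, because $39<2\cdot25$. So every one of these laws belongs to $\mathcal P_J$.

*Step 2: low deferral reveals the signs.* Consider the rule that keeps exactly the types with $\sigma=-1$, which have mass $1/2$. The terms $\pm3\gamma k$ cancel between $k$ and $-k$. Hence $\mathbb E[qa_j]=t_0(1-\gamma)/2=\alpha$ for $j\le K$, and $\mathbb E[qa_j]=0$ for $j>K$. Thus $U^\star\le1/2$.

At every type, $\sum_{j\le K}a_j=Kt_0(1+\gamma\sigma)$. Summing (17) over $j\le K$ shows that a feasible rule has $\mathbb E[q(1+\gamma\sigma)]\le(1-\gamma)/2$. Therefore

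$$U-U^\star\ge\gamma\Delta,\qquad\text{where }\Delta=\tfrac12+\mathbb E[q\sigma]\in[0,1]. \tag{18}$$

*Step 3: the signs cannot be learned.* Flipping one sign affects four types, of total mass $1/(RL2^l)$. Since $t_l\le1/4$, the $\chi^2$ divergence between the two label laws at each of them is at most

$$\frac{2(2\gamma t_l)^2}{25t_l/32}+\frac{(4\gamma t_l)^2}{1/2}\le19\gamma^2t_l.$$

The Kullback–Leibler divergence between the two samples is thus at most $40n\alpha\gamma^2/(RL)\le1/200$. By Pinsker's inequality, their total variation distance is at most $1/20$.

Write $\mathbb E[q\sigma]=\sum_\nu\omega_\nu d_\nu(q)$, where $\nu=(l,S,v)$. The functional $d_\nu$ does not depend on $\omega$, and $|d_\nu|$ is at most half the mass $m_\nu$ of the four types. Average over uniform $\omega$ and over the returned rule. Each term has mean at least $-m_\nu/40$, so $\Delta$ has mean at least $19/40$. Markov's inequality for $1-\Delta$ gives $P(\Delta\le1/8)\le3/5$, and this bound must also hold for some fixed $\omega$.

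For that $\omega$, (18) gives $U(\hat h)-U^\star\ge\gamma/8$ with probability at least $2/5-\delta>1/4$. Finally, $\gamma\ge\frac1{96}\min\{1,(L/(n\alpha))^{1/3}\}$, and $L\ge c_0\log\min\{J,1/\alpha\}$ because $J\ge2$ and $\alpha\le0.1$.

*Part (b).* Use a single type. Put $N=\max\{\log J,\log(1/\delta)\}$ and $\gamma^2=\min\{1,N/(10n\alpha)\}$. Under $P_0$, the $E_j$ are independent $\mathrm{Bernoulli}(2\alpha)$ variables. Under $P_j$, the mean of $E_j$ alone is raised to $2\alpha(1+\gamma)\le0.4$. Take the posteriors under $P_0$ as scores. They are order-correct under all these laws, and $U^\star\le1/2$ under $P_0$.

The deferral rate of a rule is the same under all these laws. By (17), the event $\mathcal E=\{U(\hat h)<1/2+\gamma/4\}$ implies infeasibility under each $P_j$ with $j\ge1$. Hence $P_j^n(\mathcal E)\le\delta$. The $\chi^2$ divergence between $P_0$ and $P_j$ is at most $4\alpha\gamma^2\le0.4N/n$ in either direction.

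If $N=\log(1/\delta)$, the data-processing inequality gives

$$P_0^n(\mathcal E)\log(1/\delta)-\log2\le\mathrm{KL}(P_0^n\,\|\,P_1^n)\le0.4\log(1/\delta),$$

so $P_0^n(\mathcal E)<3/4$.

If $N=\log J$, note that the $J$ likelihood ratios are independent under $P_0^n$. The mixture $J^{-1}\sum_jP_j^n$ therefore has $\chi^2$ divergence at most $(J^{0.4}-1)/J\le1/4$ from $P_0^n$. Hence $P_0^n(\mathcal E)\le\delta+1/4<3/4$.

In both cases, the excess under $P_0$ is at least $\gamma/4$ with probability at least $1/4$. Since $N\ge\frac12\log(J/\delta)$, the claim follows. □

### A.7 Proof of Corollary 6

Theorem 5 gives the lower bound. For $J\ge2$, the upper bound is Theorem 4(a) with $b=\alpha/2$.

For $J=1$ we use Theorems 1(a) and 3 and Corollary 4 of RCD, which give the following for their algorithm with an order-correct score. Let $n_y$ be the class counts and $\delta_0=1-\sqrt{1-\delta}$. Let $k_y$ be the largest integer with $P(\mathrm{Bin}(n_y,\alpha)<k_y)\le\delta_0$. The rule is feasible with probability at least $1-\delta$. If both $k_y\ge1$, its deferral rate is at most the oracle rate at the tolerances $\min\{\hat a_y,\alpha\}$. Given the counts, the $\hat a_y$ are independent $\mathrm{Beta}(k_y,n_y+1-k_y)$ variables.

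We may assume $n\alpha>\log(1/\delta)$, so $n\ge24$. Then both $n_y\ge n/4$, except with probability $2e^{-n/8}<0.1$. Put $x_y=\sqrt{2\log(1/\delta_0)/(n_y\alpha)}$. We may assume $x_y<1/2$, since otherwise the bound is trivial. Chernoff bounds give $k_y\ge n_y\alpha(1-x_y)$ and

$$P\big(\hat a_y\le\alpha(1-2x_y)\big)=P\big(\mathrm{Bin}(n_y,\alpha(1-2x_y))\ge k_y\big)\le\delta_0.$$

Thinning the oracle now shows that, with probability at least $0.9-\delta\ge4/5$,

$$U(\hat h)\le U^\star+2\max_yx_y\le U^\star+C\sqrt{\log(1/\delta)/(n\alpha)}.\qquad\square$$
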